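\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\operatorname{Ex}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Learning optimal policies in monotone Mean Field Games:\\ oscillation and rigidity for Smoothed Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Smoothed Policy Iteration algorithms \textbf{SPI1} and \textbf{SPI2} of Tang and Song were designed for second order potential Mean Field Games. We determine whether Lasry--Lions monotonicity can replace the potential, for smooth Hamiltonians $H(p)$ whose Hessian lies between two positive constants. For \textbf{SPI2} it cannot, whatever the Hamiltonian. For real analytic $H$, the untruncated \textbf{SPI1} converges in every monotone game if and only if $H$ is quadratic. In each case of failure a single smooth game defeats every nonincreasing, vanishing, nonsummable learning rate: an open set of initial policies oscillates forever, with exploitability bounded away from zero. We also prove a rigidity theorem. Among all pointwise policy updates which agree with \textbf{SPI1} to first order and are analytic in the gradient of the value, exactly one has all its bounded orbits converging in all monotone games, linear tolls on the control being allowed. It is the first order form of mirror descent, with the Lagrangian as mirror map.
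\end{abstract}

\section{Introduction}

A Mean Field Game (MFG) \cite{hcm,ll} models a continuum of identical agents, each of whom controls a diffusion and pays a cost that depends on the distribution of the others. Its Nash equilibria solve the system
\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&-\partial_tu-\sigma\Delta u+H(\nabla u)=f[m(t)](x)&&\text{in }Q,\\
(ii)\quad&\partial_tm-\sigma\Delta m-\dv(mH_p(\nabla u))=0&&\text{in }Q,\\
&m(0)=m_0,\quad u(T)=g[m(T)]&&\text{in }\T^d.
\end{aligned}\right.
\end{equation}
Here $\sigma>0$, $Q=[0,T]\times\T^d$, and $\T^d=(\R/2\pi\Z)^d$ carries the normalized Lebesgue measure. An agent who uses the policy $q(t,x)$ has drift $-q$ and pays $L(q)$ per unit time, where $L$ is the convex conjugate of $H$. If $f$ and $g$ are monotone in the sense of Lasry and Lions, the equilibrium is unique. We ask whether the agents can then learn it by repeatedly evaluating their current policy, which takes only linear equations, and moving a little towards the greedy one.

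\textbf{Literature.} Policy iteration for \eqref{MFG} is due to Cacace, Camilli and Goffi \cite{ccg}, and rates under smallness conditions were obtained in \cite{ct,lst}. Tang and Song \cite{ts} added an averaging step. Their algorithm \textbf{SPI1} averages policies, while \textbf{SPI2} averages densities and fluxes. They obtained global convergence for \emph{potential} monotone games, following the analysis of Fictitious Play by Cardaliaguet and Hadikhanloo \cite{ch}.

There are good reasons to expect the potential to be superfluous. Fictitious Play does without it: see \cite{hs,perrin} for finite models and \cite{yu} for second order systems under a strong form of monotonicity. So do mirror descent and related methods \cite{hadik,perolat,zhang,isobe,bevz}, and so do best response dynamics in static monotone games \cite{hofbauer}. Moreover, the first two numerical tests in \cite{ts} use an antisymmetric kernel, which is monotone but has no potential, and both algorithms converge there. To our knowledge, the question has remained open for both algorithms.

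Necessary conditions for stability in all monotone games have been derived for higher order dynamics in finite population games, in terms of passivity \cite{mabrok,ags}. These results rest on linear instability. Such an argument is not available here, since all the algorithms below have the same linearization at an equilibrium, and one of them converges. Persistent oscillations of other learning schemes were recently constructed by Mourrat and Pillaud-Vivien \cite{mpv}, for Langevin descent-ascent with a large coupling, and by Chen \cite{chen}, for optimistic policy iteration in a finite control problem.

\textbf{Contributions.} We show that the expectation above is false, and we identify the smoothing for which it is true. We call $V$ a \emph{smoothing rule} if the update
\[
q^{(n+1)}=q^{(n)}+\alpha_nV(q^{(n)},\nabla u^{(n)})
\]
agrees with \textbf{SPI1} to first order in the distance to the greedy policy. The following results hold in every dimension, for smooth Hamiltonians $H(p)$ with Hessian between two positive constants.
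\begin{itemize}
\item If the Taylor series of $p\mapsto V(H_p(0),p)$ at $0$ contains any nonlinear term, the algorithm fails in some smooth monotone game with small viscosity and long horizon (Theorem \ref{thm1}). This covers \textbf{SPI1} for every analytic $H$ which is not quadratic.
\item For every $H$, including $|p|^2/2$, and whenever $\sigma T\le1/4$, \textbf{SPI2} fails in some smooth monotone game (Theorem \ref{thm2}).
\item Among the smoothing rules that are analytic in $p$, the rule
\[
V_*(q,p)=L_{qq}(q)^{-1}\big(p-L_q(q)\big)
\]
is the only one whose bounded orbits converge in all monotone games, linear tolls on the control being allowed (Theorem \ref{thm4}). It coincides with \textbf{SPI1} exactly when $H$ is quadratic. In that case all orbits converge, without truncation of the controls.
\end{itemize}
Failure means that, for an open set of initial policies, the distributions never converge and the exploitability stays above a positive constant. It occurs for the algorithms exactly as stated in \cite{ts}, with the rate $2/(n+2)$ from $n=0$ and any large truncation radius. The same game defeats all other nonincreasing, vanishing, nonsummable rates, and all small constant rates. The games are stiff and the oscillations have small amplitude; we make no claim about typical games.

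The sufficiency of $V_*$ adapts a known argument for mirror descent. The new part is necessity. A large antisymmetric coupling makes two or three Fourier modes of the policy rotate in resonance. We show that the quadratic interaction caused by transport, combined with the nonlinearity of the update, can feed all these modes at once. This resembles the explosive instability of resonant waves \cite{crs}. We then add a monotone term which stops the growth on a circle and locks the phases. Finally, a fixed point argument produces orbits that reach this circle after the early, large steps. It exploits the outward spiral of explicit steps along a rotation, an effect known in zero-sum games \cite{bp}.

Section \ref{prelim} contains the assumptions, an abstract trapping result and the couplings that we use. Subsections \ref{algo1} and \ref{algo2} treat the two algorithms, and Subsection \ref{universal} proves the rigidity theorem. The appendix recalls some linear parabolic estimates.

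\section{Preliminaries and Assumptions}\label{prelim}
\subsection{Functional spaces and data}

Let $\mathcal P(\T^d)$ be the set of probability measures with the $1$-Wasserstein distance. We assume:
\begin{itemize}
\item[($A1$)] $m_0\in\mathcal C^3(\T^d)$ is a positive probability density.
\item[($A2$)] $H\in\mathcal C^\infty(\R^d)$ and $\bar C^{-1}I\le H_{pp}\le\bar CI$ for some $\bar C>0$.
\item[($A3$)] $f$ and $g$ are Lipschitz maps from $\mathcal P(\T^d)$ to $\mathcal C^3(\T^d)$.
\item[($A4$)] $\int(f[m]-f[m'])\,d(m-m')\ge0$ for all $m,m'\in\mathcal P(\T^d)$, and likewise for $g$.
\end{itemize}
Assumption ($A2$) is in force throughout. It implies that $L$ is smooth, obeys the same Hessian bounds, and satisfies $L_q=(H_p)^{-1}$. A \emph{monotone game} is a choice of $\sigma,T>0$ and of $m_0,f,g$ satisfying ($A1$), ($A3$) and ($A4$). In a monotone game \eqref{MFG} has a unique classical solution $(u^*,m^*)$ \cite{ll}, and $m^*>0$ on $Q$. We put $q^*=H_p(\nabla u^*)$.

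A \emph{policy} is an element of $X=\mathcal C^0(Q;\R^d)$, with the supremum norm. Its distribution $m^q$ and its value $u^q$ solve
\begin{align}
\partial_tm^q-\sigma\Delta m^q-\dv(m^qq)&=0,& m^q(0)&=m_0,\label{FP}\\
-\partial_tu^q-\sigma\Delta u^q+q\cdot\nabla u^q&=L(q)+f[m^q],& u^q(T)&=g[m^q(T)].\label{PE}
\end{align}
For a sequence of policies $q^{(n)}$ we write $m^{(n)}$ and $u^{(n)}$ for the corresponding solutions. A \emph{learning rate} is a nonincreasing sequence $\alpha_n\in(0,1]$, $n\ge0$, with $\sum\alpha_n=\infty$.

\subsection{Monotonicity and exploitability}

The cost of a policy $q$ against a flow $m$, and the exploitability of $q$, are
\[
J(q,m)=\int_Qm^q\big(L(q)+f[m]\big)+\int_{\T^d}m^q(T)\,g[m(T)],\qquad
\Ex(q)=J(q,m^q)-\inf_{q'\in X}J(q',m^q).
\]
Let $L(q|q')=L(q)-L(q')-L_q(q')\cdot(q-q')$. By ($A2$) this is comparable to $|q-q'|^2$. The next lemma is the usual combination of monotonicity with the performance difference identity \cite{kl,perolat}.

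\begin{lemma}\label{key}
In a monotone game, every policy $q$ satisfies
\[
\int_Qm^qL(q|q^*)\le J(q,m^q)-J(q^*,m^q)
=-\int_Qm^*\Big(L(q^*|q)+(q-q^*)\cdot\big(\nabla u^q-L_q(q)\big)\Big).
\]
In particular $\Ex(q)\ge\int_Qm^qL(q|q^*)$.
\end{lemma}
\begin{proof}
Testing \eqref{PE} against $m^q$ and against $m^{q'}$, and subtracting, gives
\[
J(q,m^q)-J(q',m^q)=\int_Qm^{q'}\big(L(q)-L(q')-(q-q')\cdot\nabla u^q\big).
\]
The choice $q'=q^*$ is the stated equality. Exchanging the roles of $q$ and $q^*$, and using $\nabla u^*=L_q(q^*)$, gives $J(q,m^*)-J(q^*,m^*)=\int_Qm^qL(q|q^*)$. By ($A4$) the left side is at most $J(q,m^q)-J(q^*,m^q)$.
\end{proof}

\begin{definition}\label{trap}
A monotone game \emph{traps} an algorithm if there are $c,\bar\alpha>0$ with the following property. For every learning rate with $\lim\alpha_n<\bar\alpha$, there is a nonempty open set of initial policies $q^{(0)}\in X$ for which:
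\begin{itemize}
\item[(a)] $\|q^{(n)}-q^*\|_X\le1$ and $\|H_p(\nabla u^{(n)})-q^*\|_X\le1$ for all $n$;
\item[(b)] the sequence $m^{(n)}(T)$ does not converge in $\mathcal P(\T^d)$;
\item[(c)] $\liminf_{n\to\infty}\Ex(q^{(n)})\ge c$.
\end{itemize}
\end{definition}

In \cite{ts} the greedy policy is computed under a constraint $|q|\le R$. We omit this constraint. By (a), it is inactive along trapped orbits for every $R\ge\|q^*\|_X+1$.

\subsection{A trapping result for stiff iterations}

Let $\mathcal K\subset\Z^d$ be finite with $\mathcal K\cap(-\mathcal K)=\emptyset$. Let $\omega\in\Z^d$ satisfy $\omega_k:=\omega\cdot k\ne0$ for all $k\in\mathcal K$. We denote by $E$ the real vector space of functions
\[
\zeta=\sum_{k\in\mathcal K}\pi_k\zeta,\qquad \pi_k\zeta=\operatorname{Re}(\zeta_ke^{ik\cdot x}),\qquad\zeta_k\in\mathbb C,
\]
with an inner product $\langle\eta,\zeta\rangle=\sum_k\Lambda_k\operatorname{Re}(\bar\eta_k\zeta_k)$, $\Lambda_k>0$. The operator $D=\omega\cdot\nabla$ is skew on $E$. It multiplies $\zeta_k$ by $i\omega_k$, and $e^{\theta D}$ is the translation by $\theta\omega$.

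Let $W$ be a Banach space and $W_0$ a closed subspace. Let $F:E\times W\to E$ and $S:E\times W\to W$ be Lipschitz on bounded sets, and assume:
\begin{itemize}
\item[($H1$)] $F(e^{\theta D}\zeta,w)=e^{\theta D}F(\zeta,0)$ for all $\theta$, $\zeta$ and all $w\in W_0$.
\item[($H2$)] $S(0,w)=0$, and $\bar S(\zeta):=\frac1{2\pi}\int_0^{2\pi}S(e^{\theta D}\zeta,w)\,d\theta$ is independent of $w\in W$ and belongs to $W_0$.
\item[($H3$)] There is $\zeta^\circ\in E$ with $\langle\pi_k\zeta^\circ,F(\zeta^\circ,0)-\zeta^\circ\rangle>0$ for every $k\in\mathcal K$.
\end{itemize}
Given a map $G:E\to E$ and a large parameter $K$, we study the iteration whose $n$-th step sends $(\zeta,w)=(\zeta^{(n)},w^{(n)})$ to
\begin{equation}\label{iter}
\begin{aligned}
\zeta^{(n+1)}&=\zeta+\alpha_n\big(KD\zeta-\zeta+F(\zeta,w)-G(\zeta)+\mathcal R^1_K(\zeta,w)\big),\\
w^{(n+1)}&=w+\alpha_n\big(-w+S(\zeta,w)+\mathcal R^2_K(\zeta,w)\big).
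\end{aligned}
\end{equation}
The remainders are called \emph{negligible} if, on each bounded set, they are defined and continuous for large $K$ and tend to zero uniformly as $K\to\infty$.

\begin{proposition}\label{abstract}
Under ($H1$)--($H3$) there is a smooth monotone map $G:E\to E$ with $G(0)=0$ for which the following holds. For any negligible remainders, all large $K$, and every learning rate with $\lim\alpha_n<K^{-2}$, there is a nonempty open set of initial points whose orbits under \eqref{iter} satisfy:
\begin{itemize}
\item[(i)] they stay in a ball which is independent of $K$ and of the learning rate;
\item[(ii)] for each $k$ and all large $n$ we have $|\zeta_k^{(n)}|\ge|\zeta_k^\circ|/2$, and $\arg\zeta^{(n)}_k$ tends to $+\infty$ or $-\infty$ by steps of size $O(1/K)$.
\end{itemize}
\end{proposition}

\begin{proof}
The constants $\delta,\rho,\Theta,M$ below are chosen in this order, depending only on $F$, $S$ and $\zeta^\circ$. Then $K\to\infty$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this last limit, and are uniform in $n$ and in the learning rate.

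\emph{Step 1: the map $G$.} By ($H3$) we have $\zeta_k^\circ\ne0$ and
\[
F_k(\zeta^\circ,0)/\zeta_k^\circ=1+2a_k+ib_k,\qquad a_k>0,\quad b_k\in\R.
\]
Near the circle $\Gamma=\{e^{\theta D}\zeta^\circ:\theta\in\R\}$ we write
\[
\zeta_k=\zeta_k^\circ\exp(r_k+i\omega_k\theta+i\psi_k),\qquad\sum_k\omega_k\psi_k=0,
\]
with $r,\psi\in\R^{\mathcal K}$ small. The phases $(\omega_k\theta)_k$ form a closed subgroup of the torus. Hence $r$ and $\psi$ are smooth functions of $\zeta$ near $\Gamma$, invariant under $e^{\theta D}$.

Fix a smooth, compactly supported $Z:E\to\R^{\mathcal K}$ which vanishes near $0$ and equals $\psi$ near $\Gamma$. Put $\Phi_\rho=(\rho^2+|Z|^2)^{1/2}$. This is a convex $1$-Lipschitz function of $Z$, so $|\nabla\Phi_\rho|\le C$ and $\nabla^2\Phi_\rho\ge-C$ with $C>0$ independent of $\rho>0$. Let $\chi$ be smooth and nondecreasing, zero on $[0,1]$ and positive on $(1,\infty)$. Set $\delta=\min_ka_k/C$ and
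\[
G_k(\zeta)=\Big(a_k+ib_k+M\chi\big(|\zeta_k/\zeta_k^\circ|\big)\Big)\zeta_k+\delta\,(\nabla\Phi_\rho(\zeta))_k .
\]
The term containing $M$ is the gradient of a convex function. Thus $G$ is smooth and monotone for all $\rho,M>0$, and $G(0)=0$. Near $\Gamma$ we have $(\nabla\Phi_\rho)_k=i\zeta_k\psi_k/(\Lambda_k|\zeta_k|^2\Phi_\rho)$.

\emph{Step 2: small steps cannot escape.} Let $\|\zeta\|_\circ=\max_k|\zeta_k/\zeta_k^\circ|$. Let $\mathcal B$ be a closed ball of $W_0$, centered at $0$, which contains $\bar S(\zeta)$ whenever $\|\zeta\|_\circ\le2$. For small $\rho$ define
\[
\mathcal U_\rho=\big\{(\zeta,w):\ \max_k|r_k|\le\rho,\ \ |\psi|\le\rho,\ \ \dist(w,\mathcal B)\le\rho\big\}.
\]
We claim that if $\rho$ is small, then for each $\Theta\ge1$ there is $M$ such that, for large $K$,
\begin{equation}\label{claim}
K^2\alpha_N\le\Theta,\quad(\zeta^{(N)},w^{(N)})\in\mathcal U_{\rho/2}
\quad\Longrightarrow\quad(\zeta^{(n)},w^{(n)})\in\mathcal U_\rho\ \text{ for all }n\ge N.
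\end{equation}

We argue by induction. Suppose that $n\ge N$ and $(\zeta^{(n)},w^{(n)})\in\mathcal U_\rho$. By ($H1$), the locally Lipschitz function $F_k/\zeta_k$ equals $1+2a_k+ib_k$ on $\Gamma\times\mathcal B$. Also $K\alpha_n$ and $K^3\alpha_n^2$ are $O(1/K)$. Expanding the logarithm to second order therefore gives
\begin{equation}\label{log}
\log\frac{\zeta_k^{(n+1)}}{\zeta_k^{(n)}}=iK\omega_k\alpha_n+\alpha_n\Big(a_k+\tfrac12K^2\alpha_n\omega_k^2-M\chi(e^{r_k})-\frac{i\delta\psi_k}{\Lambda_k|\zeta_k|^2\Phi_\rho}+\varepsilon_k\Big),
\end{equation}
where $|\varepsilon|\le C_0\rho+o(1)$ and $C_0$ is independent of $\rho,\Theta,M$. So $r$ and $\psi$ change by $O(\alpha_n)=o(1)$ in one step.

Take $2C_0\rho<\min_ka_k$ and $M\chi(e^{\rho/2})>\max_k(2a_k+\Theta\omega_k^2)$. The real part of \eqref{log} shows that $r_k$ increases when $r_k\le0$ and decreases when $r_k\ge\rho/2$. Since $\sum\omega_k\psi_k=0$, the imaginary part shows that the increment of $|\psi|^2$ is at most
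\[
2\alpha_n|\psi|\Big(-c_0\delta\frac{|\psi|}{\Phi_\rho}+C_0\rho+o(1)\Big)+O(\alpha_n^2),
\]
with $c_0>0$ independent of $\rho,\Theta,M$. If $|\psi|\ge\rho/2$, then $|\psi|/\Phi_\rho\ge1/\sqrt5$, and the increment is negative provided $3C_0\rho<c_0\delta$. Thus the bounds on $r$ and $\psi$ persist.

For $w$ we average over one rotation. Put $s_n=\sum_{l<n}\alpha_l$. Suppose that $\dist(w^{(n)},\mathcal B)\le\rho/2$, and let $n'$ be the first index with $s:=s_{n'}-s_n\ge2\pi/K$. Then $s=2\pi/K+O(K^{-2})$. By \eqref{iter} and \eqref{log}, for $n\le l\le n'$,
\[
w^{(l)}=w^{(n)}+O(1/K),\qquad\zeta^{(l)}=e^{K(s_l-s_n)D}\zeta^{(n)}+O(1/K).
\]
In particular the orbit stays in $\mathcal U_\rho$ during this block. Summing the second line of \eqref{iter} produces a Riemann sum of mesh $O(1/K)$ for the integral in ($H2$). Hence
\[
w^{(n')}=(1-s)w^{(n)}+s\big(\bar S(\zeta^{(n)})+o(1)\big).
\]
Since $\mathcal B$ is convex, $\dist(w^{(n')},\mathcal B)\le(1-s)\rho/2+s\,o(1)\le\rho/2$. Repeating this block by block proves \eqref{claim}. For the orbits in \eqref{claim}, property (ii) follows from \eqref{log} and $\sum\alpha_n=\infty$.

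\emph{Step 3: large steps can enter.} On the set $\{\|\zeta\|_\circ\le1,\ \|w\|\le1\}$ the term of $G$ containing $M$ vanishes. So there is $C_1\ge1$, independent of $\Theta$ and $M$, such that on this set and for large $K$,
\[
\|F-G+\mathcal R_K^1\|_\circ\le C_1,\qquad\|S(\zeta,w)\|\le C_1\|\zeta\|_\circ .
\]
Put $\nu=16C_1^2/\rho$ and $\Theta=1+(1+\nu)^2$, and fix $M$ as in Step 2. Let $N$ be the first index with $K^2\alpha_N\le\Theta$. It is finite because $\lim\alpha_n<K^{-2}$. If $N=0$ we are done. Otherwise, for $n<N$, the multipliers $\lambda_{n,k}=1-\alpha_n+iK\omega_k\alpha_n$ satisfy
\[
|\lambda_{n,k}|^2\ge1+(\Theta-2)\alpha_n\ge(1+\nu\alpha_n)^2 .
\]
For $0\le n\le N$ define
\[
p_n=\prod_{l=n}^{N-1}(1+\nu\alpha_l)^{-1},\qquad \varrho_n=\frac{C_1}\nu+\Big(1-\frac{C_1}\nu\Big)p_n\le1 .
\]
Then $\varrho_N=1$ and $\varrho_n=(\varrho_{n+1}+C_1\alpha_n)/(1+\nu\alpha_n)$. Moreover $\sum_{n<N}\alpha_np_n\le1/\nu$, because $\nu\alpha_np_n=p_{n+1}-p_n$.

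Consider the compact convex set of sequences $(\zeta^{(n)})_{n<N}$ with $\|\zeta^{(n)}\|_\circ\le\varrho_n$. Given such a sequence, solve the second line of \eqref{iter} forward from $w^{(0)}=0$. As long as $\|w^{(n)}\|\le1$,
\[
\|w^{(n+1)}\|\le(1-\alpha_n)\|w^{(n)}\|+\alpha_n\big(C_1^2/\nu+o(1)\big)+C_1\alpha_np_n .
\]
By induction, $\|w^{(n)}\|\le2C_1^2/\nu+o(1)\le\rho/4$ for all $n\le N$. Now define a new sequence backward, by $\tilde\zeta^{(N)}=\zeta^\circ$ and
\[
\tilde\zeta_k^{(n)}=\lambda_{n,k}^{-1}\Big(\tilde\zeta_k^{(n+1)}-\alpha_n(F-G+\mathcal R^1_K)_k(\zeta^{(n)},w^{(n)})\Big).
\]
The recursion for $\varrho_n$ gives $\|\tilde\zeta^{(n)}\|_\circ\le\varrho_n$. The map $\zeta\mapsto\tilde\zeta$ is continuous, so it has a fixed point by Brouwer's theorem. This fixed point is an orbit of \eqref{iter} with $\zeta^{(N)}=\zeta^\circ$ and $\|w^{(N)}\|\le\rho/4$, which is an interior point of $\mathcal U_{\rho/2}$. By continuity, all orbits starting close enough to it stay within distance $1$ of it up to step $N$, and are in $\mathcal U_{\rho/2}$ at that step. We conclude by \eqref{claim}.
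\end{proof}

\subsection{A family of monotone couplings}\label{family}

All our examples have $m_0=1$, $f=0$ and $g[1]=0$. Their equilibrium is $m^*=1$, $\nabla u^*=0$, $q^*=H_p(0)$. Pass to the variable $x+(t-T)q^*$, subtract $q^*$ from all policies, and replace $L$ by $L(q^*+\cdot)-L(q^*)$. This leaves $g$ unchanged, and preserves the form of \eqref{FP}, \eqref{PE} and of the algorithms below. In constructing the examples we may therefore assume
\[
q^*=H_p(0)=0,\qquad L(0)=0,\qquad L_q(0)=0 .
\]

Let $A=H_{pp}(0)$. For $z\in X$, let $\mu[z]$ solve $\partial_t\mu-\sigma\Delta\mu=\dv z$ with $\mu(0)=0$. For $\zeta\in E$ put
\[
u_\zeta(t)=e^{\sigma(T-t)\Delta}\zeta,\qquad B\zeta=A\nabla u_\zeta,\qquad\mu_\zeta=\mu[B\zeta].
\]
These are the linear responses of the value, the policy and the density to a terminal cost $\zeta$. Explicitly,
\begin{equation}\label{explicit}
u_{\pi_k\zeta}=\beta_k\,\pi_k\zeta,\qquad\mu_{\pi_k\zeta}=-(k\cdot Ak)\,\gamma_k\,u_{\pi_k\zeta},\qquad
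\beta_k(t)=e^{-\sigma|k|^2(T-t)},\quad\gamma_k(t)=\int_0^te^{-2\sigma|k|^2s}ds .
\end{equation}
From now on $\langle\eta,\zeta\rangle=\int_Q\nabla u_\eta\cdot A\nabla u_\zeta$, which has the required diagonal form. For a measure $m$, define $\mathcal Om\in E$ by $\langle\eta,\mathcal Om\rangle=-\int\eta\,dm$ for all $\eta\in E$. For $z\in X$, put $\Pi z=\mathcal O(\mu[z](T))$. Integration by parts gives
\begin{equation}\label{Pi}
\langle\eta,\Pi z\rangle=\int_Q\nabla u_\eta\cdot z .
\end{equation}
Hence $\Pi B=I$, and every $z\in X$ splits as $z=B\zeta+w$ with $\zeta=\Pi z$ and $w\in W:=\ker\Pi$. Let $W_0\subset W$ be the space of fields that do not depend on $x$. An iteration in $X$ of the form
\begin{equation}\label{normal}
z\longmapsto z+\alpha_n\big(KBD\zeta-z-BG(\zeta)+\mathcal N(z)+o(1)\big)
\end{equation}
is then \eqref{iter} with $F=\Pi\mathcal N$ and $S=(I-B\Pi)\mathcal N$.

\begin{lemma}\label{coupling}
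Let $G:E\to E$ be smooth and monotone with $G(0)=0$, and put $\mathcal G_K(\xi)=D\xi-K^{-1}G(\xi)$. For all $s,s',K>0$, the coupling $g[m]=s\,\mathcal G_K(s'\mathcal Om)$ satisfies ($A3$), ($A4$) and $g[1]=0$.
\end{lemma}
\begin{proof}
The function $g[m]$ is a trigonometric polynomial whose coefficients are smooth functions of finitely many Fourier coefficients of $m$, and $\mathcal O1=0$. Let $\xi=s'\mathcal Om$ and $\xi'=s'\mathcal Om'$. Since $D$ is skew,
\[
\int(g[m]-g[m'])\,d(m-m')=\frac s{s'K}\langle G(\xi)-G(\xi'),\xi-\xi'\rangle\ge0 .\qedhere
\]
\end{proof}
These games satisfy all the regularity and monotonicity assumptions of \cite{ts}. Only the potential is missing.

\section{Main results}
\subsection{Algorithm SPI1 and general smoothing rules}\label{algo1}

\begin{definition}
A \emph{smoothing rule} for $H$ is a smooth map $V:\R^d\times\R^d\to\R^d$ such that, locally uniformly,
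\[
V(q,p)=H_p(p)-q+O\big(|H_p(p)-q|^2\big).
\]
\end{definition}

Given $q^{(0)}\in X$ and a learning rate, the algorithm \textbf{SPI}$(V)$ repeats the following steps for $n\ge0$.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Distribution.} Find $m^{(n)}$ from \eqref{FP} with $q=q^{(n)}$.
\item[\textbf{(ii)}] \textbf{Evaluation.} Find $u^{(n)}$ from \eqref{PE} with $q=q^{(n)}$.
\item[\textbf{(iii)}] \textbf{Smoothed update.} Set $q^{(n+1)}=q^{(n)}+\alpha_nV(q^{(n)},\nabla u^{(n)})$.
\end{itemize}
Algorithm \textbf{SPI1} is the case $V=H_p(p)-q$; in \cite{ts} the rate is $\alpha_n=2/(n+2)$ and our $q^{(n)}$ is called $\bar q^{(n)}$. More generally, one may average the current and the greedy policy in the coordinates given by a diffeomorphism $\Psi$ of $\R^d$. To first order in $\alpha_n$ this is the smoothing rule
\[
V_\Psi(q,p)=\nabla\Psi(q)^{-1}\big(\Psi(H_p(p))-\Psi(q)\big).
\]
The identity map gives \textbf{SPI1}. The map $\Psi=L_q$, which averages the gradients of the values, gives $V_*$.

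In the next two lemmas we use the normalization of Subsection \ref{family}, and assume that
\begin{equation}\label{taylor}
V(0,p)=Ap+h(p)+O(|p|^{j+1}),
\end{equation}
where $h\not\equiv0$ is a homogeneous polynomial map of degree $j\ge2$. The objects $u_\zeta,B,\mu,\mathcal O,\Pi$ are those built with $\sigma=T=1$. Given $\lambda>0$ and $G$ as in Lemma \ref{coupling}, we consider the monotone game
\begin{equation}\label{game1}
\sigma=\epsilon,\qquad T=1/\epsilon,\qquad g[m]=\epsilon\,\mathcal G_K(K\mathcal Om),\qquad\text{where }K\epsilon^{j-1}=\lambda .
\end{equation}
We use $\epsilon t$ as the time variable and divide $q$ and $u$ by $\epsilon$. The viscosity and the horizon then become $1$, the coupling becomes $\mathcal G_K(K\mathcal Om)$, and $L$ and $V$ become
\[
L_\epsilon(q)=\epsilon^{-2}L(\epsilon q),\qquad V_\epsilon(q,p)=\epsilon^{-1}V(\epsilon q,\epsilon p).
\]

\begin{lemma}\label{expand}
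In these units, and in the variable $z=Kq$, one step of \textbf{SPI}$(V)$ has the form \eqref{normal} with negligible remainder and
\[
\mathcal N(z)=BD\Pi(\mu[z]z)+A\nabla v+\lambda h(\nabla u_{D\zeta}),
\]
where $-\partial_tv-\Delta v=-z\cdot\nabla u_{D\zeta}$ and $v(1)=0$. For $\eta\in E$,
\begin{equation}\label{F}
\langle\eta,F(\zeta,w)\rangle=\int_Qz\cdot\big(\mu_\eta\nabla u_{D\zeta}-\mu[z]\nabla u_{D\eta}\big)+\lambda\int_Q\nabla u_\eta\cdot h(\nabla u_{D\zeta}).
\end{equation}
\end{lemma}
\begin{proof}
All expansions are in the supremum norm, are uniform for bounded $z$, and use Proposition \ref{heat}. Equation \eqref{FP} reads $m=1+K^{-1}\mu[mz]$. Hence
\begin{equation}\label{obs}
m=1+\frac{\mu[z]}K+\frac{\mu[\mu[z]z]}{K^2}+O(K^{-3}),\qquad K\mathcal Om(1)=\zeta+\frac{\Pi(\mu[z]z)}K+O(K^{-2}).
\end{equation}
The terminal cost is therefore
\[
c=D\zeta+K^{-1}\big(D\Pi(\mu[z]z)-G(\zeta)\big)+O(K^{-2})\in E .
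\]
Since $L_\epsilon(z/K)=O(K^{-2})$, equation \eqref{PE} gives $\nabla u=\nabla u_c+K^{-1}\nabla v+O(K^{-2})$. Next, $V_q(0,0)=-I$, $K\epsilon^{j-1}=\lambda$ and $\epsilon\to0$. By \eqref{taylor}, for bounded $z$ and $p$,
\[
KV_\epsilon(z/K,p)=KAp-z+\lambda h(p)+o(1).
\]
Substituting $p=\nabla u$ yields \eqref{normal}. Formula \eqref{F} follows from \eqref{Pi}, the skewness of $D$, and
\[
\int_QB\eta\cdot\nabla v=-\int_Qv\,(\partial_t-\Delta)\mu_\eta=\int_Q\mu_\eta\,z\cdot\nabla u_{D\zeta}.\qedhere
\]
\end{proof}

Note that $F$ and $S$ do not depend on $G$. For $w=0$ and $\eta=\zeta$, the first integral in \eqref{F} vanishes. Transport alone thus only moves energy between the modes. The next lemma shows that, together with any nonzero $h$, it can feed all of them.

\begin{lemma}\label{resonance}
One can choose $\mathcal K$, $\omega$ and $\lambda>0$ so that the maps $F$ and $S$ of Lemma \ref{expand} satisfy ($H1$)--($H3$).
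\end{lemma}
\begin{proof}
We will choose $\omega$ so that
\begin{equation}\label{NR}
\omega\cdot l\ne0\quad\text{for every nonzero sum $l$ of at most $j$ elements of }\mathcal K\cup(-\mathcal K).
\end{equation}
The maps $F$ and $S$ are bounded polynomial maps, and they commute with translations. If $w=w(t)\in W_0$, then $\mu[w]=0$, and the contribution of $w$ to \eqref{F} is
\[
\int_Qw(t)\cdot(\mu_\eta\nabla u_{D\zeta}-\mu_\zeta\nabla u_{D\eta}).
\]
This vanishes, because $\zeta\mapsto\mu_\zeta(t)$ and $\zeta\mapsto w(t)\cdot\nabla u_{D\zeta}(t)$ are Fourier multipliers with real symbols. So ($H1$) holds.

Next, $S=(I-B\Pi)(A\nabla v+\lambda h(\nabla u_{D\zeta}))$ vanishes at $\zeta=0$. Replace $\zeta$ by $e^{\theta D}\zeta$ and average over $\theta$. The term $w\cdot\nabla u_{D\zeta}$ averages to zero. By \eqref{NR}, the terms $B\zeta\cdot\nabla u_{D\zeta}$ and $h(\nabla u_{D\zeta})$ average to their spatial means. Hence $\nabla v$ averages to zero, and ($H2$) follows.

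For ($H3$), take $w=0$ and $\eta=\pi_k\zeta$ in \eqref{F}, and write the result as $\mathsf T_k+\lambda\mathsf N_k$. It suffices to find $\zeta$ and a real $\lambda\ne0$ with
\begin{equation}\label{goal}
\mathsf T_k+\lambda\mathsf N_k>0\qquad\text{for all }k\in\mathcal K .
\end{equation}
Indeed, replacing $(\zeta,\omega)$ by $(-\zeta,-\omega)$ preserves $\mathsf T$ and reverses $\mathsf N$, so we can make $\lambda$ positive. Replacing $(\zeta,\lambda)$ by $(s\zeta,s^{2-j}\lambda)$ then multiplies \eqref{goal} by $s^3$ and $\langle\pi_k\zeta,\zeta\rangle$ by $s^2$. This gives ($H3$) for large $s$.

Suppose first that $p\cdot h(p)\not\equiv0$. Choose $\ell\in\Z^d$ with $\ell\cdot h(\ell)\ne0$. Let $\omega=\ell$, and let $\mathcal K$ consist of multiples $k\ell$, which we label by the integer $k$. Then \eqref{NR} holds. Let a prime denote the derivative in $y=\ell\cdot x$, and write $u=u_\zeta=\sum_ku_k$. By \eqref{explicit}, $\mu_{\pi_k\zeta}=(\ell\cdot A\ell)\gamma_ku_k''$. Up to a common positive factor in $\mathsf T$ and a common nonzero factor in $\mathsf N$, which do not affect the solvability of \eqref{goal},
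\[
\mathsf T_k=\sum_l\int_Q(\gamma_k-\gamma_l)\,u'u_k''u_l'',\qquad\mathsf N_k=\int_Qu_k'(u'')^j .
\]
Here $\gamma_1>\gamma_2>\gamma_3$ for $t>0$. The two terms obey different conservation laws:
\begin{equation}\label{laws}
\sum_k\mathsf T_k=0,\qquad\sum_kk^2\mathsf N_k=-\int_Qu'''(u'')^j=0 .
\end{equation}

\emph{Case 1: $p\cdot h(p)\not\equiv0$ and $j$ is even.} Take the modes $k=1,2$, and choose $\zeta$ so that $u''=\beta_1\cos y-b\beta_2\sin2y$ with $b>0$ small. Then
\[
\mathsf T=(-b\tau,b\tau),\qquad\tau:=\frac14\int_0^1(\gamma_1-\gamma_2)\beta_1^2\beta_2\,dt>0,
\]
and
\[
\mathsf N_2=\frac b2\int_Q\beta_1^j\beta_2\cos2y\,\cos^jy+O(b^2)\ne0 .
\]
Choose $\lambda$ with $\lambda\mathsf N_2=-b\tau/2$. By \eqref{laws}, $\lambda\mathsf N_1=2b\tau$. Thus $\mathsf T+\lambda\mathsf N=(b\tau,b\tau/2)$.

\emph{Case 2: $p\cdot h(p)\not\equiv0$ and $j$ is odd.} Take the modes $k=1,2,3$ and
\[
u''=\beta_1\cos y+\beta_2(b\cos2y+b^2s_1\sin2y)+bs_2\beta_3\sin3y .
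\]
Only the triples of modes $(1,1,2)$ and $(1,2,3)$ contribute to $\mathsf T$, and terms that are odd in $y$ integrate to zero. This leaves
\[
\mathsf T=b^2s_1\tau\,(1,-1,0)+b^2s_2\,(t_1,t_2,t_3),
\]
where $t_1+t_2+t_3=0$ by \eqref{laws}, and
\[
t_3=\int_0^1\beta_1\beta_2\beta_3\Big(\frac{\gamma_3-\gamma_1}8+\frac{\gamma_3-\gamma_2}4\Big)dt<0 .
\]
By parity, $\mathsf N_2=O(b^2)$. Moreover $\mathsf N_3=-bs_2\tau'+O(b^2)$, where $\tau'=\frac13\int_Q\beta_1^j\beta_3\cos3y\,\cos^jy$ is positive because $j\ge3$ is odd. With $\lambda=bs_3/s_2$, and using \eqref{laws} for $\mathsf N_1$, we get
\[
\mathsf T+\lambda\mathsf N=b^2\Big(s_1\tau(1,-1,0)+s_2(t_1,t_2,t_3)+s_3\tau'(9,0,-1)\Big)+O(b^3).
\]
The first two vectors span the plane of vectors with zero sum, and the third lies outside this plane. We can therefore choose nonzero $s_1,s_2,s_3$ which make all three components of the bracket positive. Then \eqref{goal} holds for small $b$.

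\emph{Case 3: $p\cdot h(p)\equiv0$.} Here necessarily $d\ge2$. Let $h[\cdot,\dots,\cdot]$ be the symmetric $j$-linear map associated with $h$. For vectors satisfying $k_1+k_2+(j-1)k_3=0$, put
\[
\kappa_1=k_1\cdot h[k_2,k_3,\dots,k_3],\quad\kappa_2=k_2\cdot h[k_1,k_3,\dots,k_3],\quad\kappa_3=k_3\cdot h[k_1,k_2,k_3,\dots,k_3].
\]
Polarization of $p\cdot h(p)=0$ gives
\[
\kappa_1+\kappa_2+(j-1)\kappa_3=0,\qquad j\,k_3\cdot h[k_1,k_3,\dots,k_3]=-k_1\cdot h(k_3).
\]
View the $\kappa_i$ as polynomials in $(k_1,k_3)$. Their parts that are linear in $k_1$ equal $k_1\cdot h(k_3)$ times $1-j$, $(j-1)/j$ and $(j-1)/j$ respectively. So none of them is the zero polynomial, and we can fix linearly independent $k_1,k_3\in\Z^d$ with $\kappa_1\kappa_2\kappa_3\ne0$. Let $\mathcal K=\{k_1,k_2,k_3\}$.

The $\kappa_i$ satisfy the same linear relation as the $k_i$, so some real vector $\omega$ has $\omega\cdot k_i=\kappa_i$ for all $i$. The open cone $\{\omega:\kappa_i\,\omega\cdot k_i>0,\ i=1,2,3\}$ is thus nonempty. Choose in it an integer vector satisfying \eqref{NR}. Put $y_1=k_1\cdot x+\pi/2$, $y_2=k_2\cdot x$, $y_3=k_3\cdot x$ and $\zeta=-\sum_i(\omega\cdot k_i)^{-1}\cos y_i$. Then
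\[
\mathsf N_{k_i}=\frac1{\omega\cdot k_i}\int_Q\beta_{k_i}\sin y_i\;\,k_i\cdot h\Big(\sum_l\beta_{k_l}\cos y_l\;k_l\Big).
\]
The integrand is a combination of the functions $\sin(n\cdot y)$ with $n\in\Z^3$ and $0<|n|_1\le j+1$. Such a function has zero mean in $x$ unless $n=\pm(1,1,j-1)$. This frequency arises only from the monomial which contains $y_1$ and $y_2$ once and $y_3$ exactly $j-1$ times. Its coefficient is a positive multiple of $\kappa_i$, and $\sin(y_1+y_2+(j-1)y_3)=1$. Hence every $\mathsf N_{k_i}$ is positive, and \eqref{goal} holds for large $\lambda$.
\end{proof}

\begin{theorem}\label{thm1}
Let $H$ satisfy ($A2$), and let $V$ be a smoothing rule. Assume that some derivative of order at least two of $p\mapsto V(H_p(0),p)$ is nonzero at $p=0$. Then, for every sufficiently small $\epsilon>0$, there is a monotone game with $\sigma=\epsilon$, $T=1/\epsilon$, $m_0=1$ and $f=0$ which traps \textbf{SPI}$(V)$. In particular, this holds for \textbf{SPI1} if some derivative of $H$ of order at least three is nonzero at $0$.
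\end{theorem}
\begin{proof}
After the normalization of Subsection \ref{family}, the assumption gives \eqref{taylor}. Choose $\mathcal K,\omega,\lambda$ by Lemma \ref{resonance}, and then $G$ by Proposition \ref{abstract}. Consider the game \eqref{game1}, in which $K\to\infty$ as $\epsilon\to0$, and put $\bar\alpha=K^{-2}$. By Lemma \ref{expand}, the proposition applies to the sequence $z^{(n)}$.

In the original units, property (i) gives $q^{(n)}=O(\epsilon/K)$ and $\nabla u^{(n)}=O(\epsilon)$. This proves (a) of Definition \ref{trap}. By \eqref{obs}, $K\mathcal Om^{(n)}(T)=\zeta^{(n)}+O(1/K)$, and by (ii) this sequence does not converge. This proves (b). Finally $m^{(n)}\ge1/2$, while (ii) and \eqref{Pi} bound $\|z^{(n)}\|_{L^2(Q)}$ from below for large $n$. Lemma \ref{key} then gives (c).
\end{proof}

For example, \textbf{SPI1} is trapped in some monotone game for $H(p)=\frac12|p|^2+\delta\sqrt{1+|p|^2}$, however small $\delta>0$ is.

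\subsection{Algorithm SPI2}\label{algo2}

We write the second algorithm of \cite{ts} in terms of the policy that it evaluates, which is called $\hat q^{(n)}$ there. Given $q^{(0)}\in X$ and a learning rate, repeat for $n\ge0$:
\begin{itemize}
\item[\textbf{(i)}] \textbf{Evaluation.} Let $m^{(n)}$ and $u^{(n)}$ be the distribution and the value of $q^{(n)}$.
\item[\textbf{(ii)}] \textbf{Greedy response.} Set $q^+=H_p(\nabla u^{(n)})$ and $m^+=m^{q^+}$.
\item[\textbf{(iii)}] \textbf{Smoothing.} Define $q^{(n+1)}$ by
\[
\big(m^{(n+1)},\,m^{(n+1)}q^{(n+1)}\big)=(1-\alpha_n)\big(m^{(n)},\,m^{(n)}q^{(n)}\big)+\alpha_n\big(m^+,\,m^+q^+\big).
\]
\end{itemize}
Since \eqref{FP} is linear in the pair $(m,mq)$, the density $m^{(n+1)}$ is indeed the distribution of $q^{(n+1)}$.

\begin{theorem}\label{thm2}
Let $H$ satisfy ($A2$), and let $\sigma,T>0$ with $\sigma T\le1/4$. There is a monotone game with these values of $\sigma$ and $T$, and with $m_0=1$ and $f=0$, which traps \textbf{SPI2}.
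\end{theorem}
\begin{proof}
We use Subsection \ref{family} with the given $\sigma$ and $T$. Take $\omega=\ell=(1,0,\dots,0)$, $\mathcal K=\{\ell,2\ell\}$ and
\[
g[m]=K^{-1}\mathcal G_K(K^2\mathcal Om).
\]
As the state we use the scaled flux $z=K^2m^qq$, which depends continuously on $q$. We have $m^q=1+K^{-2}\mu[z]$. Conversely, for large $K$, each $z$ in a given ball is the scaled flux of the policy $q=K^{-2}z/(1+K^{-2}\mu[z])$.

For bounded $z$ we have $q=O(K^{-2})$ and $K^2\mathcal Om^q(T)=\zeta$. Write $H_p(p)=Ap+h(p)+O(|p|^3)$, with $h$ quadratic and possibly zero. By Proposition \ref{heat},
\begin{align*}
\nabla u^q&=K^{-1}\nabla u_{D\zeta}-K^{-2}\nabla u_{G(\zeta)}+O(K^{-3}),\\
q^+&=K^{-1}BD\zeta+K^{-2}\big(h(\nabla u_{D\zeta})-BG(\zeta)\big)+O(K^{-3}),\\
m^+&=1+K^{-1}\mu_{D\zeta}+O(K^{-2}).
\end{align*}
Step (iii) sends $z$ to $z+\alpha_n(K^2m^+q^+-z)$. It therefore has the form \eqref{normal}, with negligible remainder and
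\[
\mathcal N(z)=\mu_{D\zeta}\,BD\zeta+h(\nabla u_{D\zeta}).
\]
This expression is quadratic in $\zeta$ and independent of $w$. It commutes with translations and depends on $x$ only through $y=x_1$. Hence ($H1$) and ($H2$) hold.

For ($H3$), use the notation of Lemma \ref{resonance} and put $a=\ell\cdot A\ell$. By \eqref{Pi},
\begin{equation}\label{F2}
\langle\pi_k\zeta,F(\zeta,0)\rangle=a\int_Qu_k'\,\mu_{D\zeta}\,u''+\ell\cdot h(\ell)\int_Qu_k'(u'')^2 .
\end{equation}
Choose $\zeta$ with $u''=\beta_1\cos y-\beta_2\cos2y$. The last integral vanishes by parity. Also
\[
u_1'=\beta_1\sin y,\qquad u_2'=-\tfrac12\beta_2\sin2y,\qquad\mu_{D\zeta}=a\big(-\gamma_1\beta_1\sin y+2\gamma_2\beta_2\sin2y\big).
\]
Thus \eqref{F2} equals
\[
\frac{a^2}4\int_0^T(2\gamma_2-\gamma_1)\beta_1^2\beta_2\,dt\quad\text{for }k=1,\qquad\qquad\frac{a^2}8\int_0^T\gamma_1\beta_1^2\beta_2\,dt\quad\text{for }k=2 .
\]
Let $s=e^{-2\sigma t}$. Since $\sigma T\le1/4$ we have $s>3/5$, and so $2\gamma_2/\gamma_1=\frac12(1+s+s^2+s^3)>1$. Both integrals are therefore positive. They are cubic in $\zeta$, so a large multiple of $\zeta$ satisfies ($H3$).

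We now take $G$ from Proposition \ref{abstract} and $K$ large. Along the resulting orbits we have $q^{(n)}=O(K^{-2})$, $q^+=O(K^{-1})$, $\frac12\le m^{(n)}\le2$ and $K^2\mathcal Om^{(n)}(T)=\zeta^{(n)}$. Properties (a)--(c) follow as in Theorem \ref{thm1}.
\end{proof}

\begin{remark}
Strict monotonicity does not help. In either theorem, add $e^{-K}\phi*m$ to both $f$ and $g$, where $\phi$ is smooth, has mean zero, and has all its other Fourier coefficients positive. The couplings become strictly monotone, the equilibrium is the same, and only the negligible remainders change.
\end{remark}

\begin{remark}
The computation shows what \textbf{SPI2} loses with respect to Fictitious Play. Let $d=1$ and $H=p^2/2$. Solving the nonlinear Hamilton--Jacobi equation in place of \eqref{PE} adds $\frac12\int_Q\mu_{\pi_k\zeta}(u'')^2$ to \eqref{F2}. After this correction, $\sum_kk^2\langle\pi_k\zeta,F\rangle=-\frac12\int_Q\big(\mu_{D\zeta}(u'')^2\big)'=0$, and ($H3$) becomes impossible.
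\end{remark}

\subsection{The universal smoothing rule}\label{universal}

In this subsection $\alpha_n=2/(n+2)$. We first treat $V_*(q,p)=L_{qq}(q)^{-1}(p-L_q(q))$. The Lyapunov function is a Bregman divergence weighted by $m^*$, as in the analysis of mirror descent for finite games \cite{perolat,zhang,isobe}. An additional estimate is needed because the controls are not truncated.

\begin{proposition}\label{converge}
Consider \textbf{SPI}$(V_*)$ in a monotone game. Assume either that the orbit is bounded in $X$, or that $|q|\,|L_{qqq}(q)|$ is bounded on $\R^d$. Then there is $C$, depending on the game and on the orbit, such that
\[
\|q^{(n)}-q^*\|_{L^2(Q)}^2\le C\,\frac{\log^2n}n\qquad\text{for all }n\ge2 .
\]
\end{proposition}
\begin{proof}
Let $r_n=\nabla u^{(n)}-L_q(q^{(n)})$ and $\mathcal E_n=\int_Qm^*L(q^*|q^{(n)})$. The latter is comparable to $\|q^{(n)}-q^*\|_{L^2}^2$. The gradient of $q\mapsto L(q^*|q)$ is $L_{qq}(q)(q-q^*)$. Under either assumption, its Hessian is bounded on the segments joining consecutive iterates. Taylor's formula and Lemma \ref{key} give
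\begin{equation}\label{descent}
\mathcal E_{n+1}\le\mathcal E_n+\alpha_n\int_Qm^*(q^{(n)}-q^*)\cdot r_n+C\alpha_n^2\|r_n\|_{L^2}^2\le(1-\alpha_n)\mathcal E_n+C\alpha_n^2\|r_n\|_{L^2}^2 .
\end{equation}

We claim that $\|u^{(n)}\|_\infty\le C\log(n+2)$. Let $\mathcal L_n=-\partial_t-\sigma\Delta+q^{(n)}\cdot\nabla$. Split $u^{(n)}=v_n+y_n$, where
\[
\mathcal L_nv_n=L(q^{(n)}),\quad v_n(T)=0,\qquad\qquad\mathcal L_ny_n=f[m^{(n)}],\quad y_n(T)=g[m^{(n)}(T)].
\]
The maximum principle gives $|y_n|\le C$ and $v_n\ge-C$. Put $d_n=q^{(n+1)}-q^{(n)}=\alpha_nL_{qq}(q^{(n)})^{-1}r_n$. For large $n$, ($A2$) and Young's inequality give
\begin{align*}
\mathcal L_{n+1}(v_{n+1}-v_n)&=L(q^{(n+1)}|q^{(n)})-d_n\cdot r_n+d_n\cdot\nabla y_n\le-c\alpha_n|r_n|^2+C\alpha_n|\nabla y_n|^2,\\
\mathcal L_{n+1}(y_n^2)&=2y_n\big(f[m^{(n)}]+d_n\cdot\nabla y_n\big)-2\sigma|\nabla y_n|^2\le C+C\alpha_n^2|r_n|^2-\sigma|\nabla y_n|^2 .
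\end{align*}
Hence, for a suitable constant $C'>0$ and all large $n$,
\[
\mathcal L_{n+1}\big(v_{n+1}-v_n+C'\alpha_ny_n^2\big)\le C\alpha_n .
\]
The maximum principle yields $v_{n+1}\le v_n+C\alpha_n$, and the claim follows by summation.

Multiplying \eqref{PE} by $u^{(n)}$ and integrating, we find
\[
\sigma\|\nabla u^{(n)}\|_{L^2}^2\le C+C\|u^{(n)}\|_\infty\Big(1+\|q^{(n)}\|_{L^2}^2+\|q^{(n)}\|_{L^2}\|\nabla u^{(n)}\|_{L^2}\Big).
\]
Therefore $\|r_n\|_{L^2}^2\le C\log^2(n+2)\,(1+\mathcal E_n)$. Since $\sum\alpha_n^2\log^2(n+2)<\infty$, inequality \eqref{descent} shows first that $\mathcal E_n$ is bounded. It then gives
\[
(n+1)(n+2)\mathcal E_{n+1}\le n(n+1)\mathcal E_n+C\log^2(n+2),
\]
and the result follows by summation.
\end{proof}

A linear toll replaces $L(q)$ by $L(q)-P\cdot q$, for some $P\in\R^d$. This amounts to adding $P\cdot x$ to the terminal cost of an agent moving in $\R^d$. The Hamiltonian becomes $H^P(p)=H(P+p)$, and a smoothing rule $V$ becomes $V^P(q,p)=V(q,P+p)$. This operation takes the rules \textbf{SPI1}, $V_\Psi$ and $V_*$ for $H$ to the same rules for $H^P$.

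\begin{definition}
A smoothing rule $V$ is \emph{universal} if, for every $P\in\R^d$ and every monotone game with Hamiltonian $H^P$, every orbit of \textbf{SPI}$(V^P)$ that is bounded in $X$ converges to $q^*$ in $L^2(Q)$.
\end{definition}

\begin{theorem}\label{thm4}
Let $H$ satisfy ($A2$), and let $\alpha_n=2/(n+2)$.
\begin{itemize}
\item[(i)] A smoothing rule which is real analytic in $p$ is universal if and only if it equals $V_*$.
\item[(ii)] For a smooth diffeomorphism $\Psi$, the rule $V_\Psi$ is universal if and only if $\Psi$ is an affine function of $L_q$. In particular, \textbf{SPI1} is universal if and only if $H$ is a quadratic polynomial.
\item[(iii)] Let $H$ be real analytic. Then \textbf{SPI1}, without truncation, converges to $q^*$ in $L^2(Q)$ from every initial policy in every monotone game with Hamiltonian $H$ if and only if $H$ is a quadratic polynomial.
\end{itemize}
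\end{theorem}
\begin{proof}
By Proposition \ref{converge}, $V_*$ is universal. Conversely, let $V$ be universal, fix $q\in\R^d$ and put $P=L_q(q)$. A trapped orbit is bounded. It cannot converge to $q^*$ in $L^2(Q)$, since the energy estimate for \eqref{FP} would then give $m^{(n)}(T)\to m^*(T)$. So no monotone game traps \textbf{SPI}$(V^P)$. By Theorem \ref{thm1} applied to $H^P$, all derivatives of $V(q,\cdot)$ of order at least two vanish at $P$. The Taylor series of $V(q,\cdot)$ at $P$ is therefore
\[
H_{pp}(P)(p-P)=V_*(q,p).
\]
If $V$ is analytic in $p$, this proves (i).

For $V=V_\Psi$, the same conclusion says that the second derivative of $\Psi\circ H_p$ vanishes at every $P$. Thus $\Psi\circ H_p$ is affine. Conversely, if it is affine, then $V_\Psi=V_*$. This proves (ii).

If $H$ is quadratic, then \textbf{SPI1} is \textbf{SPI}$(V_*)$ and $L_{qqq}=0$, so Proposition \ref{converge} applies to every orbit. If $H$ is analytic and not quadratic, some derivative of order at least three is nonzero at $0$, and Theorem \ref{thm1} applies without any toll. This proves (iii).
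\end{proof}

\appendix
\section{Some linear parabolic estimates}

\begin{proposition}\label{heat}
Fix $\sigma,T>0$. For $z\in X$ we have $\|\mu[z]\|_{\mathcal C^0(Q)}\le C\|z\|_X$. If $\varphi\in\mathcal C^0(Q)$, $-\partial_tv-\sigma\Delta v=\varphi$ and $v(T)=0$, then $\|\nabla v\|_X\le C\|\varphi\|_{\mathcal C^0(Q)}$.
\end{proposition}
\begin{proof}
Both bounds follow from Duhamel's formula, since the gradient of the heat kernel at time $t$ has $L^1$ norm at most $Ct^{-1/2}$.
\end{proof}

With the same kernel bound, \eqref{FP} and \eqref{PE} become weakly singular Volterra equations for $m^q$ and $\nabla u^q$. They have unique solutions for every $q\in X$, and $q\mapsto(m^q,\nabla u^q)$ is continuous from $X$ to $\mathcal C^0(Q)\times X$. The function $m^q(t)$ is a probability density, and $m^q$ is the usual weak solution of \eqref{FP}.

We also used two classical facts about linear equations with bounded drift \cite{lsu,lieberman}. First, if the right side is bounded and the terminal value is $\mathcal C^2$, then the time derivative and the second space derivatives of the solution belong to $L^r(Q)$ for all $r<\infty$. This justifies the integrations by parts. Second, a function with this regularity which satisfies $-\partial_tv-\sigma\Delta v+q\cdot\nabla v\le c$, with $c\ge0$, obeys $v\le\max v(T)+cT$.

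\end{document}
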